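# On Sparse CCA with 2+ε Moments: Information Theoretic and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse canonical correlation analysis (CCA) when linear forms of the data have only $m$ finite moments, $2<m\le4$, and both covariance matrices are unknown. For Gaussian data of dimension proportional to the sample size $n$, polynomial time methods reach sparsity $\sqrt n$. With $m$ moments, arguments based on entrywise estimation of the cross-covariance stop at sparsity $n^{1-2/m}$. We show that the threshold $\sqrt n$ nevertheless survives, up to logarithms, for every $m>2$. No symmetry or independence of coordinates is needed. The reason is that a product of boundedly many independent sample cross-covariances has far flatter noise than any one of its factors. We also find the smallest signal strength that allows exact support recovery. For $m<4$ it is $(\log n/n)^{1-2/m}$. Together these results give the phase diagram of support recovery at the level of exponents. Its computationally hard phase disappears at $m=8/3$.

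## I. Introduction

Canonical correlation analysis summarizes the dependence between two random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ by a few pairs of linear combinations. In genomics and imaging the dimensions often exceed the number $n$ of observations, and these combinations are taken to be sparse [2]. Their support identifies the variables through which the two data sets are related.

For light-tailed data the limits of this problem are well understood. Gao, Ma and Zhou [3] treated estimation, and Laha and Mukherjee [1] treated support recovery. When $p,q\asymp n$, the results of [1] divide the range of the sparsity $s$ into three phases. Recovery takes polynomial time for $s\lesssim\sqrt n$, is conjecturally hard for $\sqrt n\ll s\ll n/\log n$, and is impossible beyond that. Their algorithm at $s\asymp\sqrt n$ requires Gaussian data and known covariances, and they expect the conclusions to change for heavier tails. We determine which of the boundaries move.

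The $\sqrt n$ threshold originates in sparse PCA [4], [5]. Later refinements for sparse PCA and CCA also assume light tails [6], [8], [9]. Existing heavy-tailed results are mainly of three kinds.

- Some assume fourth moments, so that products of coordinates have finite variance [10], [11], [12].
- Some assume elliptical data [13] or independent symmetric noise [7].
- Under $m<4$ moments alone, covariances can be estimated entrywise at rate $(\log(p+q)/n)^{1-2/m}$ [14]. This rate cannot be improved.

A sparse signal can have entries as small as $1/s$, so the third route stops at $s\approx n^{1-2/m}$. This exponent tends to zero as $m\downarrow2$. We know of no earlier polynomial time guarantee that passes it under moment assumptions alone, unless the dimension is so small relative to $n$ that sparsity can be ignored [15].

### A. Summary of Main Results

Write $\theta=1-2/m$.

*1) The computational threshold does not depend on the tails.* Suppose $p,q\lesssim n$. For every $m>2$, the canonical directions can be estimated consistently in polynomial time up to sparsity $\sqrt n/\mathrm{polylog}(n)$ (Theorems 1 and 4). Only one of the two views needs to be this sparse. The main step is Theorem 3, which also applies to spiked sparse PCA.

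*2) The information theoretic threshold does.* For $m<4$, exact support recovery requires nonzero coefficients of order $(\log(p+q)/n)^\theta$, and this order suffices (Theorems 1 and 2). The precision matrices need no structure beyond bounded eigenvalues.

*3) The two thresholds cross at $m=8/3$.* For proportional dimensions and coefficients of size $s^{-1/2}$, we obtain the following picture (Corollary 1).

| Sparsity $s=n^a$ | Exact support recovery |
|---|---|
| $a<\min(1/2,\,2-4/m)$ | polynomial time |
| $1/2<a<2-4/m$ | possible, conjecturally hard |
| $a>2-4/m$ | impossible |

For $m\le8/3$ the middle phase is empty, and the diagram is unconditional.

*4) Arbitrary dimension.* A second method needs $n\gg s^{1+1/(2\theta)}\log(e+(p+q)/n)$, whereas entrywise arguments need $n\gtrsim s^{1/\theta}\log(p+q)$. For $m=4$ and $p,q\lesssim n$, it covers all $s=o(\sqrt n)$ without Gaussianity or known covariances.

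### B. Notation

We put
$$d=p+q,\qquad \ell=\log(n+d),\qquad \kappa=(1+d/n)\,\ell .$$
The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the largest absolute entry is $|\cdot|_\infty$. For a matrix $A$, we write $\sigma_r(A)$ for its $r$-th singular value and $D(A)$ for the set of its nonzero rows. Its $k$-th row is $A_k$, and $A_I$ and $A_{I,J}$ are submatrices. The function $\psi_R$ clips a real number to $[-R,R]$.

Constants $c,C$ and the exponents of running times depend only on $m$ and the model constant $\mathcal B$ below. We take $n$ sufficiently large. "With high probability" means with probability $1-o(1)$, uniformly over the model.

## II. Mathematical Formalism

We observe $n$ independent copies of a centered pair $(X,Y)$. If $\Sigma_{xy}$ has rank $r$, then
$$\Sigma_{xy}=\Sigma_xU\Lambda V^T\Sigma_y,\qquad U^T\Sigma_xU=V^T\Sigma_yV=I_r ,$$
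where $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_r)$ lists the canonical correlations in decreasing order.

**Definition 1.** Let $2<m\le4$ and $\mathcal B>1$. The model $\mathcal P_m(r,s_x,s_y,\mathcal B)$ consists of the laws with the following properties.

- **A1 (Moments).** $\|a^TX\|_{L_m}\le\mathcal B\|a\|$ and $\|b^TY\|_{L_m}\le\mathcal B\|b\|$ for all $a,b$.
- **A2 (Correlations).** $1\le r\le\mathcal B$ and $\Lambda_r\ge1/\mathcal B$.
- **A3 (Sparsity).** $|D(U)|\le s_x$ and $|D(V)|\le s_y$.
- **A4 (Eigenvalues).** $\Sigma_x\succeq I/\mathcal B$ and $\Sigma_y\succeq I/\mathcal B$.

Assumption A1 replaces the sub-Gaussian assumption of [1] and allows arbitrary nonlinear dependence. We drop the eigengap assumption of [1] and keep only its consequence $r\le\mathcal B$. Our procedures use $m,\mathcal B,r,s_x,s_y$ and nothing else about the law.

We write $s=\max(s_x,s_y)$. The signal strengths are
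$$\mathrm{Sig}_x=\min_{j\in D(U)}\|U_j\|,\qquad \mathrm{Sig}_y=\min_{k\in D(V)}\|V_k\|.$$

## III. Main Results

We first reduce support recovery to finding a weak preliminary estimator. We then give the lower bounds, and finally construct that estimator.

### A. A General Method

**Condition 1 (Warm start).** The first half of the sample yields $W\in\mathbb R^{p\times r}$ such that $\|W\|\le1$ and, with high probability, $\sigma_r(W^T\Sigma_{xy})\ge c$. The same statement with the views exchanged also qualifies.

The population regression of $W^TX$ on $Y$ has coefficient matrix
$$\beta^*=\Sigma_y^{-1}\Sigma_{yx}W=VM,\qquad M=\Lambda U^T\Sigma_xW. \tag{1}$$
Under Condition 1, $\sigma_r(M)\ge c$, so $D(\beta^*)=D(V)$. For $J\subset[q]$, let $\beta^J$ be the population least squares coefficient supported on $J$, and put $\gamma^J=\Sigma_y(\beta^*-\beta^J)$. Lemma 1 in Appendix B estimates both by medians of clipped stochastic gradient runs.

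**Algorithm 1.**

1. Start with $J=\emptyset$.
2. For $O(\ell)$ rounds, estimate $\gamma^J$ on fresh data and add its $s_y$ largest rows to $J$.
3. Estimate $\beta^J$ on fresh data and threshold its row norms.

The estimate from step 3, normalized, is a warm start for the other view. Put $\lambda_n=(\ell/n)^\theta$ if $m<4$, and $\lambda_n=\ell/\sqrt n$ if $m=4$.

**Theorem 1.** *Under Condition 1, the following are achieved in polynomial time with high probability.*

*(a) If $n\ge s\ell^C$, the column spaces of $U$ and $V$ are estimated with $\sin\Theta$ errors at most $C(s_x\ell^3/n)^\theta$ and $C(s_y\ell^3/n)^\theta$.*

*(b) If $n^{2\theta}\ge s\ell^C$ and $\mathrm{Sig}_x,\mathrm{Sig}_y\ge C\lambda_n$, then $D(U)$ and $D(V)$ are recovered exactly.*

Refining a preliminary CCA estimator by regression is an idea of [3], and our analysis of forward selection follows the pattern of [18]. Exhaustive search supplies a warm start whenever $n\ge Cs\ell$ (Fact 3). Three questions remain.

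**Question 1.** Are the requirements of Theorem 1(b) necessary?

**Question 2.** When is support recovery possible but computationally hard?

**Question 3.** Can a warm start be found in polynomial time when $s\gg n^\theta$?

### B. Information Theoretic Lower Bounds: Answer to Question 1

**Theorem 2.** *Let $\mathcal B\ge3$ and $2\le s_y\le q-15$. Suppose*
$$0<\tau\le\min\Big\{s_y^{-1/2},\ \tfrac12\big(\log(q-s_y+1)/n\big)^\theta\Big\}.$$
*Every estimator of $D(V)$ fails with probability above $1/2$ under some law in $\mathcal P_m(1,s_x,s_y,\mathcal B)$ with $\Sigma_x=I$, $\Sigma_y=I$ and $\mathrm{Sig}_y\ge\tau$.*

Thus, for $m<4$ and $\log(q-s_y)\asymp\ell$, the signal condition in Theorem 1(b) is optimal up to a constant. Taking $\tau=s_y^{-1/2}$ shows that the sparsity condition is optimal up to logarithms. The same construction shows that the entries of $\Sigma_{xy}$ cannot be estimated uniformly at a rate better than $(\log q/n)^\theta$.

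*Main idea behind the proof.* One coordinate of $V$ is carried entirely by a rare event on which the data are large. This is the usual device in heavy-tailed mean estimation [22].

### C. Computational Limits and Low Degree Polynomials: Answer to Question 2

Our model contains the Gaussian one, so it inherits the evidence for hardness given in [1]. Fix $a\in(0,1)$ and $\mathcal B\ge3$. Let $\mathcal Q_a$ be the part of $\mathcal P_m(1,s,s,\mathcal B)$ with $s=\lfloor n^a\rfloor$ and $\mathrm{Sig}_x,\mathrm{Sig}_y\ge s^{-1/2}$.

**Proposition 1.** *Let $a>1/2$ and $p,q\ge3n$. Polynomial time support recovery over $\mathcal Q_a$ would give a consistent polynomial time test for a Gaussian problem whose likelihood ratio, projected on polynomials of degree $n^{\Omega(1)}$, has bounded norm.*

The low degree heuristic [19] predicts that no such test exists. None of our other results depends on this prediction.

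### D. A Polynomial Time Algorithm for the $n^\theta\ll s\ll\sqrt n$ Regime: Answer to Question 3

*1) Methodology.* Discarding observations of large norm does not make the entries of the sample cross-covariance accurate. To see this, start with Gaussian data, divide the coordinates into $t^m$ groups, and let each observation inflate one random group by a factor $t$. Then A1 holds and the norms are of the usual size. Yet the entries within a group have variance of order $t^{4-m}/n$.

Our remedy is to multiply independent estimates. Let $L$ be an even integer depending only on $m$, and take $L$ disjoint batches of size $N=\lfloor n/(2L)\rfloor$. Define
$$A_l=\frac1N\sum_{i\in\text{batch }l}X_iY_i^T\,1\{\|X_i\|^2+\|Y_i\|^2\le\kappa^2d\}-M_0,$$
$$T=A_1A_2^TA_3A_4^T\cdots A_{L-1}A_L^T .$$
The matrix $M_0$ is a known offset, which is zero for CCA. We may assume $s_x\le s_y$.

**Algorithm 2.** The inputs are a large constant integer $k$ and a small constant $\delta$.

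1. Compute $T$.
2. Let $\widehat T$ minimize $\|M\|_F$ subject to $T=M+E+F$, $\|E\|\le\delta$ and $|F|_\infty\le\delta/s_x$.
3. Let $I$ index the $\min(ks_x,p)$ rows of $\widehat T$ with the largest norms.
4. Return the top $r$ left singular vectors of $\widehat T_{I,I}$, padded with zeros.

*2) Analysis.* The next theorem is our main result. It assumes no sparsity.

**Theorem 3.** *Assume A1. Suppose $\Sigma=\Sigma_{xy}-M_0$ has rank at most $\mathcal B$ and norm at most $\mathcal B^2$. There is an even $L=O(\theta^{-3})$ such that, with high probability,*
$$T=(\Sigma\Sigma^T)^{L/2}+E+F,\qquad \|E\|\le C\kappa^{2-m},\qquad |F|_\infty\le\frac{\kappa^C}{\sqrt n}.$$

For $d\lesssim n$, the entries of $T$ are therefore accurate at nearly the Gaussian rate $n^{-1/2}$, apart from a matrix of vanishing operator norm. That matrix absorbs the entrywise errors which Theorem 2 shows to be unavoidable.

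**Theorem 4.** *Over $\mathcal P_m(r,s_x,s_y,\mathcal B)$, Condition 1 can be met in polynomial time in each of the following cases.*

*(a) $n\ge\min(s_x,s_y)^2\kappa^C$. Here Algorithm 2 suffices.*

*(b) $s^{1+1/(2\theta)}\log(e+d/n)=o(n)$.*

**Corollary 1.** *Let $3n\le p,q\le n^{1+o(1)}$. Exact support recovery over $\mathcal Q_a$ is*

- *possible in polynomial time if $a<\min(1/2,2\theta)$;*
- *possible, but subject to Proposition 1, if $1/2<a<2\theta$;*
- *impossible if $a>2\theta$.*

*The middle range is nonempty exactly when $m>8/3$.*

**Remark 1 (Sparse PCA).** Suppose $X$ satisfies A1 and $\Sigma_x=I+\Sigma$. Let $\Sigma$ have rank $r\le\mathcal B$, at most $s$ nonzero rows, and nonzero eigenvalues in $[1/\mathcal B,\mathcal B]$. Take $Y=X$ and $M_0=I$. Then Algorithm 2, with $k\to\infty$ and $\delta\to0$ slowly, estimates the principal subspace consistently whenever $n\ge s^2\kappa^C$. So the threshold of Deshpande and Montanari [5] also holds, up to logarithms, under $2+\epsilon$ moments.

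*Main idea behind the proof of Theorem 3.* Each factor is the sum of a signal, a small bias and a centered noise. The difficult terms of the product contain many noise factors. After symmetrization, the variance of an entry of such a term is governed by a walk on the observations. The walk moves from one batch to the next with weight given by a squared inner product. Because $m>2$, each step either spreads the walk by a power of $n$ or uses a rare edge, and rare edges form no long paths. The walk thus mixes in boundedly many steps, which leaves every entry with variance about $1/n$.

Products over distinct observations are a familiar way to remove bias [17]. Ding, Hopkins and Steurer [16] used self-avoiding walks for spiked matrices whose noise entries are independent and have finite variance. Here the noise entries are dependent and may have infinite variance, and the product serves to repair that variance. The tolerance of convex relaxations to small operator norm perturbations was developed in [6]. Part (b) of Theorem 4 guesses support coordinates, in the spirit of [7].

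## IV. Discussion

Heavy tails lower the information theoretic limit of support recovery from $s\approx n$ to $s\approx n^{2-4/m}$. In nearly linear dimension they leave the computational threshold at $s\approx\sqrt n$.

Our results have three limitations. First, for $m<4$ and $d=n^A$ with $A>1$, we do not know whether sparsity $n^{1/2-o(1)}$ is attainable in polynomial time. Second, the logarithmic factors in Theorem 4(a), and the extra $\sqrt\ell$ in $\lambda_n$ at $m=4$, may be removable. Third, we have not optimized $L$, and we make no claim about performance at moderate sample sizes.

## Appendix A. Proof Preliminaries

**Fact 1.** The matrices $\Sigma_x,\Sigma_y,\Sigma_{xy}$ have norm at most $\mathcal B^2$, and $\sigma_r(\Sigma_{xy})\ge\mathcal B^{-2}$. Every $a$ in the column space of $\Sigma_{xy}$ satisfies $\|a_{D(U)}\|\ge\mathcal B^{-3/2}\|a\|$. The same holds for the row space and $D(V)$.

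*Proof.* The first sentence follows from A1, A2 and A4. If $a=\Sigma_xUg$, then $\|a\|\le\mathcal B\|g\|$ and $\|g\|^2=(Ug)^Ta\le\sqrt{\mathcal B}\,\|g\|\,\|a_{D(U)}\|$. ∎

**Fact 2.** If $\|\zeta\|_{L_m},\|\varepsilon\|_{L_m}\le C$, then
$$\mathbb E|\zeta(\varepsilon-\psi_R(\varepsilon))|\le CR^{2-m},\qquad \mathbb E\,\zeta^2\psi_R(\varepsilon)^2\le CR^{4-m}.$$

*Proof.* Apply Hölder's inequality with $|\varepsilon-\psi_R(\varepsilon)|\le R^{2-m}|\varepsilon|^{m-1}$ and $\psi_R(\varepsilon)^2\le R^{4-m}|\varepsilon|^{m-2}$. ∎

**Fact 3 (Validation).** Consider a list of $M$ pairs $(W,W')\in\mathbb R^{p\times r}\times\mathbb R^{q\times r}$ of norm at most one. Suppose one pair has $\sigma_r(W^T\Sigma_{xy}W')\ge3c$. Then $C(\log M+\ell)$ fresh observations suffice to select, with high probability, a pair with $\sigma_r(W^T\Sigma_{xy}W')\ge c$. Its first member is a warm start.

*Proof.* Estimate each entry $w^T\Sigma_{xy}w'$ by the average of $\psi_R(w^TX)\psi_R(w'^TY)$, with $R$ a large constant. By Fact 2, Hoeffding's inequality and a union bound, all errors are at most $c/r$. Choose the pair with the largest estimated $\sigma_r$. ∎

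A fine net of the row-sparse pairs has $\log M\le Cs\ell$ and contains a point close to $(U,V)/\sqrt{\mathcal B}$. This gives the exhaustive search of Section III-A.

We also use three published results.

**Fact 4 (Matrix Chernoff bound [20]).** Let $a_1,\dots,a_N$ be i.i.d. vectors of dimension at most $d$, with $\|a_i\|^2\le R$ and $\|\mathbb Ea_ia_i^T\|\le v$. For $x\ge2ev$,
$$\mathbb P\Big(\Big\|\frac1N\sum_ia_ia_i^T\Big\|\ge x\Big)\le d\,2^{-Nx/R}.$$

**Fact 5 (Young's inequality [21, Theorem 0.3.1]).** Give $[N]$ the uniform probability measure, and let $P$ be an $N\times N$ matrix. Suppose every row and column of $NP$ has $L^\alpha$ norm at most $A$. Then $\|P\|_{L^u\to L^{u'}}\le A$ whenever $1\le u\le u'\le\infty$ and $1/u-1/u'=1-1/\alpha$.

**Fact 6 (Tikhomirov [15]).** Let $Z\in\mathbb R^k$ be centered, with identity covariance and $\|a^TZ\|_{L_m}\le C\|a\|$ for all $a$. For $N\ge2k$ independent copies, with probability at least $1-1/k$,
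$$\Big\|\frac1N\sum_iZ_iZ_i^T-I\Big\|\le\frac CN\max_i\|Z_i\|^2+C\Big(\frac kN\Big)^\theta\log^4\frac Nk .$$

## Appendix B. Proof of Theorem 1

We condition on a successful warm start $W$. The following lemma is proved in Appendix F.

**Lemma 1.** *Fix $J\subset[q]$ and $1\le R\le n$, and take $N\ge C\ell^3$ fresh observations. Put $b=R^{2-m}$ and $\sigma^2=R^{4-m}\ell/N$. Suppose $b\le c$ and $|J|\sigma^2\ell^3\le c$. One can compute in polynomial time $\widehat\gamma$, and $\widehat\beta$ supported on $J$, such that with probability at least $1-(n+d)^{-2}$,*
$$\|\widehat\beta_k-\beta^J_k\|+\|\widehat\gamma_k-\gamma^J_k\|\le C\sigma+z_k\quad\text{for all }k\in[q],$$
*for some vector $z$ with $\|z\|\le Cb$.*

*One round.* Put $\mathcal E(J)=\|\Sigma_y^{1/2}(\beta^*-\beta^J)\|_F^2$. This quantity is nonincreasing in $J$, and $\mathcal E(\emptyset)\le C$. Let $S=D(V)\setminus J$ be the set of missing coordinates. By A4,
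$$\|\beta^*_S\|_F^2\le\|\beta^*-\beta^J\|_F^2\le\mathcal B\,\mathcal E(J). \tag{2}$$
Since $\gamma^J$ vanishes on $J$, we have $\mathcal E(J)=\langle\gamma^J_S,\beta^*_S\rangle$. With (2), this gives $\|\gamma^J_S\|_F^2\ge\mathcal E(J)/\mathcal B$.

Let $G$ index the $|S|$ largest rows of $\widehat\gamma$. The updated set $J^+$ contains $G$, and Lemma 1 gives
$$\|\gamma^J_G\|_F\ge\|\gamma^J_S\|_F-C\big(\sigma\sqrt{|S|}+b\big).$$
Adding $\mathcal B^{-2}\gamma^J_G$ to the rows $G$ of $\beta^J$ shows that $\mathcal E(J^+)\le\mathcal E(J)-\mathcal B^{-2}\|\gamma^J_G\|_F^2$. Hence
$$\mathcal E(J)\le C(\sigma^2|S|+b^2)\qquad\text{or}\qquad\mathcal E(J^+)\le(1-c)\,\mathcal E(J). \tag{3}$$
We run $H=\lceil C\ell\rceil$ rounds, so that $(1-c)^H\le n^{-4}$ and $|J|\le Cs_y\ell$ throughout.

*Part (a).* Use $N\asymp n/\ell$ and $R=(n/(s_y\ell^3))^{1/m}$ in every call of Lemma 1. Then $b=(s_y\ell^3/n)^\theta$ and $s_y\ell\sigma^2\le Cb^2$. The hypotheses of the lemma hold because $n\ge s\ell^C$.

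By (3), the final set has $\mathcal E(J)\le Cb^2$. One more call and (2) give $\|\widehat\beta-\beta^*\|_F\le Cb$. By (1), $\beta^*$ has the column space of $V$ and $\sigma_r(\beta^*)\ge c$. This proves the claim for $V$.

Moreover, $\Sigma_{xy}\beta^*=\Sigma_xU\Lambda M$ has $r$-th singular value at least $c$. So $\widehat\beta/\|\widehat\beta\|$ is a warm start for the other view, and the same argument on fresh data handles $U$.

*Part (b).* By part (a) we have warm starts for both views, so it suffices to recover $D(V)$. Label the rounds $t=H,H-1,\dots,1$.

If $m<4$, use in round $t$
$$N_t=\lfloor cn/t^2\rfloor,\qquad R_t=(n/\ell)^{1/m}\,t^{-2/(4-m)}.$$
Then $\sigma_t\le C\lambda_n$ and $b_t=\lambda_nt^{2(m-2)/(4-m)}$. If $m=4$, use $N_t\asymp n/\ell$ and $R_t=n$, so that $\sigma_t,b_t\le C\lambda_n$. In both cases the rounds use a fixed fraction of the sample, and Lemma 1 applies because $n^{2\theta}\ge s\ell^C$.

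By (1) and (2),
$$\mathcal E(J)\ge c\,\mathrm{Sig}_y^2\,|S|. \tag{4}$$
If $\mathrm{Sig}_y/\lambda_n$ is large enough, the first alternative in (3) therefore implies $\mathcal E(J)\le Cb_t^2$. After the last round,
$$\mathcal E(J)\le Cn^{-4}+C\max_{t\le H}(1-c)^{t-1}b_t^2\le C\lambda_n^2 .$$
By (4), no coordinate is missing, so $\beta^J=\beta^*$. A final call with the parameters of round 1 gives $\max_k\|\widehat\beta_k-\beta_k^*\|\le C\lambda_n$. Thresholding at twice this level returns $D(V)$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Fix a unit vector $u$ with $s_x$ equal nonzero entries. For a unit vector $v$, let $\Gamma(v)$ be the $d\times d$ covariance matrix with identity diagonal blocks and cross block $uv^T/2$. Let $v_0$ be the unit vector with equal entries on $[s_y-1]$. For $\pi\in(0,1)$ and $s_y\le k\le q$, define
$$\mathbb P_k=(1-\pi)\,\mathcal N(0,\Gamma(v_0))+\pi\,\mathcal N\big(0,\pi^{-2/m}\Gamma(e_k)\big).$$
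Every unit linear form in $X$ or in $Y$ has $L_m$ norm at most $2^{1/m}3^{1/4}<2$. Both marginal covariances equal $\omega I$, where $\omega=1-\pi+\pi^\theta\ge1$. The cross-covariance is $uw_k^T/2$, where $w_k=(1-\pi)v_0+\pi^\theta e_k$.

Divide the data by $\sqrt\omega$. Then $V=w_k/\|w_k\|$, and $\Lambda_1=\|w_k\|/(2\omega)\ge1/(2\sqrt2)$. So the rescaled law belongs to the model.

By continuity, we can choose $\pi$ with $\pi^\theta/\|w_k\|=\tau$. Then $\mathrm{Sig}_y\ge\tau$, because $\tau\le s_y^{-1/2}$. Write $M=q-s_y+1\ge16$. Since $\|w_k\|\le\sqrt2$, the bound on $\tau$ gives $\pi\le(\log M)/n$.

Let $\mathbb P_0$ be the mixture with $I$ in place of $\Gamma(e_k)$. By convexity,
$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le\tfrac\pi2\log\tfrac43\le\tfrac\pi6 .$$
The $M$ supports are distinct. By Fano's inequality, the average error probability is at least $1-(n\pi/6+\log2)/\log M\ge7/12$. ∎

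*Proof of Proposition 1.* We use Theorem 3 of [1], which reads as follows. Let $\alpha\in\mathbb R^p$ have independent entries equal to each of $\pm k^{-1/2}$ with probability $k/(2p)$, and zero otherwise. Draw $\beta\in\mathbb R^q$ independently in the same way. Under the alternative, one observes $n'$ Gaussian pairs with identity marginal covariances and cross-covariance $\alpha\beta^T/b$, replaced by zero if $\|\alpha\|\|\beta\|\ge b$. Under the null the cross-covariance is zero. The degree-$D$ likelihood ratio has bounded norm provided
$$D\le\min(\sqrt p,\sqrt q,n'),\qquad k\ge\sqrt{en'D}/b,\qquad p,q\ge3en'/b^2 .$$

Take $n'=2n$, $b=5/2$, $k=\lfloor s/2\rfloor$ and $D=\lfloor n^\gamma\rfloor$, with $0<\gamma<\min(2a-1,1/2)$. The conditions hold, and the alternative lies in $\mathcal Q_a$ with probability tending to one.

Run the decoder on $n$ observations, stopping it at its time bound. Accept the null unless it returns two sets of size at most $s$. Otherwise, use the other $n$ observations to compute the norm of the sample cross-covariance on these sets. Since $s=o(n)$, this norm tends to $0$ under the null and to $2/5$ under the alternative. ∎

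## Appendix D. Proof of Theorem 3

Let $(\widetilde X,\widetilde Y)$ be $(X,Y)$ multiplied by the indicator in the definition of $A_l$. By Minkowski's and Markov's inequalities, that indicator vanishes with probability at most $(\mathcal B/\kappa)^m$. Hölder's inequality then gives
$$\|\mathbb E\widetilde X\widetilde Y^T-\Sigma_{xy}\|\le C\kappa^{2-m}.$$

Denote the truncated observations of batch $l$ by $(a_{li},b_{li})$, ordered as $(\widetilde X,\widetilde Y)$ for odd $l$ and as $(\widetilde Y,\widetilde X)$ for even $l$. These vectors obey the moment bounds of A1 and have squared norm at most $\kappa^2d$. The $l$-th factor of $T$ equals $\Sigma_l+E_l+\Xi_l$, where $\Sigma_l\in\{\Sigma,\Sigma^T\}$, the matrix $E_l$ is deterministic with $\|E_l\|\le C\kappa^{2-m}$, and
$$\Xi_l=\frac1N\sum_{i=1}^N\big(a_{li}b_{li}^T-\mathbb Ea_{li}b_{li}^T\big).$$

Call batch $l$ *regular* if $N^{-1}\sum_ia_{li}a_{li}^T$ and $N^{-1}\sum_ib_{li}b_{li}^T$ have norm at most $\kappa^4$. A regular batch has $\|\Xi_l\|\le2\kappa^4$. Since $d/N\le C\kappa/\ell$, Fact 4 gives
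$$\mathbb P(\text{batch }l\text{ is not regular})\le d\,2^{-c\kappa\ell}. \tag{5}$$
This is smaller than any fixed power of $1/(n+d)$.

The next two lemmas are proved in Appendix F. Put $g=\lceil2/\theta\rceil$ and $h=2g^2+1$.

**Lemma 2.** *Let $\Xi_1,\dots,\Xi_h$ be the noise matrices of any $h$ distinct batches. Let $M_0,\dots,M_h$ be deterministic matrices of norm at most one and of compatible dimensions, all at most $d$. Then*
$$\mathbb E\,|M_0\Xi_1M_1\Xi_2\cdots\Xi_hM_h|_\infty\le\kappa^C/\sqrt n .$$

**Lemma 3.** *Let $\Xi$ be a noise matrix or its transpose. Let $M$ be deterministic, with at most $d$ rows and $\|M\|\le1$. Let $w$ be a fixed unit vector and $R\ge1$. Then $M\Xi w=f'+f''$, where*
$$|f'|_\infty\le R^{(2m-2)/(m-2)}/\sqrt N,\qquad \mathbb E\|f''\|^2\le C\kappa^3R^{2-m}.$$

Let $L$ be the least even integer with $L\ge h+(4h+2)/(m-2)$. Expand $T$ into $3^L$ words in the letters $\Sigma,E,\Xi$. The word containing only $\Sigma$ equals $(\Sigma\Sigma^T)^{L/2}$. Every other word falls under one of four cases.

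*Case 1: no $\Xi$.* The word contains an $E$, so its norm is at most $C\kappa^{2-m}$.

*Case 2: no $\Sigma$, and fewer than $h$ letters $\Xi$.* When all batches are regular, its norm is at most $C\kappa^{4h-(m-2)(L-h)}\le C\kappa^{-2}$.

*Case 3: at least $h$ letters $\Xi$.* Select $h$ of them and condition on all other batches. With high probability these are regular, so the product of the norms of the remaining factors is at most $\kappa^{5L}$. By Lemma 2 and Markov's inequality, all entries of the word are at most $\kappa^C/\sqrt n$ with high probability.

*Case 4: at least one $\Sigma$ and one $\Xi$.* Write the word as $M\Xi_lM'$ and condition on the other batches. With high probability $\|M\|\|M'\|\le\kappa^{5L}$. One of $M,M'$ has rank at most $\mathcal B$. After transposing if necessary, we may assume it is $M'$.

The singular value decomposition of $M'$ writes the word as a sum of at most $\mathcal B$ terms $\varsigma\,(M\Xi_lw)w'^T$, with unit vectors $w,w'$ and $0\le\varsigma\le\|M'\|$. Apply Lemma 3 with $R^{m-2}=\kappa^{10L+8}$. The terms coming from $f'$ have entries at most $\kappa^C/\sqrt n$. The terms coming from $f''$ have expected squared norm at most $C\kappa^{-5}$, and so have norm at most $\kappa^{-2}$ with high probability.

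Since $\kappa^{-2}\le\kappa^{2-m}$, summing over the words proves the theorem. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4(a).* Put $S=D(U)$ and $T_0=(\Sigma_{xy}\Sigma_{yx})^{L/2}$. Write $T_0=O\Theta O^T$, where $O\in\mathbb R^{p\times r}$ has orthonormal columns. By Fact 1, $cI\preceq\Theta\preceq CI$ and $\sigma_r(O_S)\ge\mathcal B^{-3/2}$.

By Theorem 3, $T_0$ is feasible in step 2 with high probability, even with $\delta/2$ in place of $\delta$. Hence $\|\widehat T\|_F\le C$. Step 2 is a semidefinite program, and this slack means that an approximate solution suffices. For any index sets $I_1,I_2$,
$$\|(\widehat T-T_0)_{I_1,I_2}\|\le2\delta+2\delta\sqrt{|I_1||I_2|}/s_x . \tag{6}$$

Every row of $\widehat T$ outside $I$ has squared norm at most $C/(ks_x)$. Thus $\|\widehat T_{S\setminus I,S}\|\le C/\sqrt k$, and (6) gives $\|O_{S\setminus I}\Theta O_S^T\|\le C/\sqrt k+4\delta$. Therefore
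$$\|O_{S\setminus I}\|\le C(k^{-1/2}+\delta). \tag{7}$$
For large $k$ and small $\delta$, it follows that $\sigma_r(O_I)\ge\mathcal B^{-3/2}/2$. So $\sigma_r((T_0)_{I,I})\ge c_1$, where $c_1$ does not depend on $k$ or $\delta$.

Now take $\delta\le c_1/(16k)$. By (6), $\|(\widehat T-T_0)_{I,I}\|\le c_1/4$. Two applications of Weyl's inequality give $\sigma_r(W_I^T(T_0)_{I,I})\ge c_1/2$. Hence $\sigma_r(W^TO)\ge c$, and so $\sigma_r(W^T\Sigma_{xy})\ge c$. ∎

For Remark 1, take $\delta=C\kappa^{2-m}$ and $k=\lceil\delta^{-1/2}\rceil$. In that setting $O$ vanishes outside $S$. Then (6) and (7) show that $\widehat T_{I,I}$, padded with zeros, is within $o(1)$ of $T_0$ in operator norm. Consistency follows from Wedin's theorem.

*Proof of Theorem 4(b).* Put $\chi=\log(e+d/n)$ and $\epsilon_n=s^{1+1/(2\theta)}\chi/n$, so that $\epsilon_n\to0$. We split the first half of the sample into three parts, for screening, estimation and validation. Let $\delta$ be a small constant.

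*Step 1: informative rows exist.* By Fact 1, the rows of $\Sigma_{xy}$ indexed by $D(U)$ form a rank $r$ matrix with $\sigma_r\ge c$. Choose $r$ of them, $j_1,\dots,j_r$, that span the largest volume. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. So the chosen rows form a matrix with $\sigma_r\ge c/\sqrt s$.

*Step 2: screening.* Let $\mu_j=\mathbb E\,\psi_R(X_j)Y$, with $R=C_\delta s^{1/(2(m-2))}$. By Fact 2, $\mu_j$ is within $\delta/\sqrt s$ of row $j$ of $\Sigma_{xy}$. Estimate each entry by the median $\widehat\mu_{jk}$ of $2\lceil\chi\rceil+1$ batch means. Put $\tau=\delta/s$ and
$$J_j=\{k:|\widehat\mu_{jk}|\ge2\tau\}.$$

By Fact 2 and Chebyshev's inequality, a batch mean errs by at least $x$ with probability at most $C_\delta\epsilon_n\tau^2/x^2$. The median errs only if half of the batch means do. Hence
$$\mathbb P(|\widehat\mu_{jk}-\mu_{jk}|\ge x)\le C_\delta\epsilon_n\tau^2/x^2,\qquad \mathbb P(|\widehat\mu_{jk}-\mu_{jk}|\ge\tau)\le(C_\delta\epsilon_n)^\chi .$$
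Since $q\le ne^\chi$ and $s^2\le\epsilon_nn$, the second bound gives
$$\mathbb E|J_j|\le\|\mu_j\|^2/\tau^2+q(C_\delta\epsilon_n)^\chi\le C_\delta\epsilon_nn .$$

An entry with $|\mu_{jk}|>3\tau$ is missed only if its error exceeds $|\mu_{jk}|/3$. By the first bound, the missed entries of this kind in $D(V)$ have expected squared norm $o(1/s)$. The smaller entries in $D(V)$ have norm at most $3\delta/\sqrt s$. So with high probability, row $j$ of $\Sigma_{xy}$ has norm at most $5\delta/\sqrt s$ on $D(V)\setminus J_j$.

Put $J=J_{j_1}\cup\dots\cup J_{j_r}$. By Step 1, every unit vector $b$ in the row space of $\Sigma_{xy}$ has $\|b_{D(V)\setminus J}\|\le C\delta$. Fact 1 then gives $\|b_J\|\ge c$ for small $\delta$. Exchanging the views produces a set $I$ from $r$ columns. With high probability,
$$\sigma_r((\Sigma_{xy})_{I,J})\ge c,\qquad |I|+|J|\le k_n:=\lceil\sqrt{\epsilon_n}\,n\rceil .$$

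*Step 3: estimation on $I\times J$.* Pad $Z=(X_I,Y_J)$ with zeros to length $k_n$. Note that $k_n\to\infty$ and $k_n=o(n)$. Form
$$Z'=\eta Z\,1\{\|Z\|^2\le\sqrt{k_nn}\}+G,$$
where $\eta$ is an independent random sign and $G$ is an independent standard Gaussian vector. Then $Z'$ is centered, has bounded $L_m$ marginals, and has covariance between $I$ and $CI$. By Hölder's inequality, the cross block of this covariance is within $o(1)$ of $(\Sigma_{xy})_{I,J}$ in operator norm.

With high probability $\max_i\|Z_i'\|^2=o(n)$. Fact 6, applied after whitening, shows that the empirical cross block is also within $o(1)$. Its top $r$ left and right singular vectors $W,W'$ therefore satisfy $\sigma_r(W^T\Sigma_{xy}W')\ge c$.

We carry out this construction for each of the at most $(pq)^r$ choices of rows and columns, discarding sets of the wrong size. Fact 3 then selects a warm start. ∎

*Proof of Corollary 1.* Here $\kappa=n^{o(1)}$. If $a<2\theta$, the hypotheses of Theorem 1(b) hold. Theorem 4(a) supplies the warm start when $a<1/2$, and exhaustive search supplies it otherwise. If $a>2\theta$, apply Theorem 2 with $\tau=s^{-1/2}$. The laws in its proof belong to $\mathcal Q_a$. ∎

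## Appendix F. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1

Since $r\le\mathcal B$, we may treat one coordinate $\xi$ of $W^TX$ at a time. Thus $\beta^*,\beta^J,\gamma^J$ are vectors, and $\|\beta^J\|\le C$.

We run $K=\lceil C\ell\rceil$ independent chains of $h'=\lceil C\ell\rceil$ steps. Within a chain, step $i\le h'+1$ uses $\lfloor N/(2K(h'+2-i)^2)\rfloor$ fresh observations. Let $g_i$ be their average of $Y\psi_R(\xi-\beta_{i-1}^TY)$. With $\Pi_J$ the coordinate projection, set
$$\beta_0=0,\qquad\beta_i=\beta_{i-1}+\mathcal B^{-2}\Pi_Jg_i .$$
The chain outputs $\beta_{h'}$ and $g_{h'+1}$. Our estimators are the entrywise medians of these outputs over the chains.

Put $\Delta_i=\beta_i-\beta^J$, and let $\nu$ be the first $i$ with $\|\Delta_i\|>\|\beta^J\|+1$. For $i\le\nu$, Fact 2 gives
$$g_i=\gamma^J-\Sigma_y\Delta_{i-1}+\rho_i+\zeta_i ,$$
where $\|\rho_i\|\le Cb$, and $\zeta_i$ is a martingale difference with conditional covariance at most $C\sigma^2(h'+2-i)^2I$. Set $\rho_i=\zeta_i=0$ for $i>\nu$.

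Let $Q=\Pi_J(I-\mathcal B^{-2}\Sigma_y)\Pi_J$, so that $\|Q\|\le1-\mathcal B^{-3}$. For $i\le\nu$, the error $\Delta_i$ equals
$$Q^i\Delta_0+\mathcal B^{-2}\sum_{j\le i}Q^{i-j}\Pi_J\rho_j+\mathcal B^{-2}\sum_{j\le i}Q^{i-j}\Pi_J\zeta_j . \tag{8}$$
The first term has norm at most $\|\beta^J\|$. The second has norm at most $Cb\le1/2$. The third has second moment at most $C|J|\sigma^2\ell^2$. A union bound over $i$ gives $\mathbb P(\nu\le h')\le C|J|\sigma^2\ell^3\le1/20$.

At $i=h'$, the first two terms of (8) have norm at most $Cb$, since $b\ge n^{-2}$. The third has covariance at most
$$C\sigma^2\sum_{j\le h'}\|Q\|^{2(h'-j)}(h'+2-j)^2\,I\preceq C\sigma^2I .$$
So on $\{\nu>h'\}$, each of $\beta_{h'}-\beta^J$ and $g_{h'+1}-\gamma^J$ agrees with the sum of a vector of norm at most $Cb$ and a centered vector of covariance at most $C\sigma^2I$.

By Chebyshev's inequality, chain $t$ therefore has a random vector $z^{(t)}$, with $\|z^{(t)}\|\le Cb$, such that for each $k$ both errors in coordinate $k$ are at most $C\sigma+z^{(t)}_k$ with probability at least $0.9$. By Hoeffding's inequality and a union bound, with the required probability this holds for three quarters of the chains, for every $k$.

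Define $z_k^2=8K^{-1}\sum_t(z_k^{(t)})^2$, so that $\|z\|\le Cb$. At most one eighth of the chains have $z_k^{(t)}>z_k$. More than half of the chains thus have errors at most $C\sigma+z_k$, and so do the medians. ∎

### B. Proof of Lemma 2

*Step 1: symmetrization.* The product is linear in each $\Xi_l$. Symmetrizing one batch at a time, we may replace $\Xi_l$ by $N^{-1}\sum_i\eta_{li}a_{li}b_{li}^T$, with independent signs $\eta_{li}$, at the cost of a factor $2^h$.

Given the data, entry $(j,k)$ of the product is then multilinear in the $h$ families of signs. Let $v_{jk}$ be its conditional variance. By Khintchine's and Minkowski's inequalities, applied $h$ times, its conditional $L_t$ norm is at most $t^{h/2}\sqrt{v_{jk}}$ for $t\ge2$. There are at most $d^2$ entries. Taking $t=2\ell$, we see that it suffices to prove
$$\mathbb E\max_{j,k}v_{jk}\le\kappa^C/N . \tag{9}$$

*Step 2: a walk on the observations.* Define nonnegative vectors and $N\times N$ matrices by
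$$f_j(i)=\frac{(e_j^TM_0a_{1i})^2}{N},\qquad f'_k(i)=\frac{(b_{hi}^TM_he_k)^2}{N},\qquad P_l(i,i')=\frac{(b_{li}^TM_la_{l+1,i'})^2}{N^2}.$$
Distinct products of signs are orthogonal, so
$$v_{jk}=f_j^TP_1\cdots P_{h-1}f_k'\le\|f_j\|_1\,\|f_k'\|_1\,|P_1\cdots P_{h-1}|_\infty . \tag{10}$$

Suppose all $h$ batches are regular. Then $\|f_j\|_1,\|f'_k\|_1\le\kappa^4$, and every row sum and column sum of each $P_l$ is at most $\kappa^6d/N\le\kappa^C$. In particular $v_{jk}\le\kappa^C$.

Without regularity we still have $v_{jk}\le(n+d)^C$. By (5), the irregular event contributes negligibly to (9). It remains to show that, outside an event of probability $C/N$, regularity implies
$$|P_1\cdots P_{h-1}|_\infty\le\kappa^C/N . \tag{11}$$

*Step 3: light and heavy edges.* Put
$$x_l(i,i')=\frac{(b_{li}^TM_la_{l+1,i'})^2}{\mathcal B^2\kappa^2d},$$
so that $NP_l\le C\kappa^3x_l$ entrywise. Conditionally on either of its two observations, $x_l(i,i')$ has $(m/2)$-th moment at most one. This follows from the norm bound on that observation and A1 for the other.

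Let $\alpha=g/(g-1)$. Since $1/g\le\theta/2$ and $m/2=1/(1-\theta)$, we have $m/(2\alpha)\ge1+1/g$. Call an edge $(i,i')$ *light* if $x_l(i,i')\le N^{1/\alpha}$, and *heavy* otherwise. Split $P_l=P_l^{\rm lt}+P_l^{\rm hv}$ accordingly.

Given batch $l$, the sum $N^{-1}\sum_{i'}x_l(i,i')^\alpha1\{\text{light}\}$ has independent terms in $[0,1]$ and mean at most one. It exceeds $4\ell$ with probability at most $Ce^{-4\ell}$. Columns are handled by conditioning on batch $l+1$. So, outside an event of probability $C/N$, all rows and columns of every $NP_l^{\rm lt}$ have $L^\alpha$ norm at most $\kappa^C$. By Fact 5,
$$\|P_l^{\rm lt}\|_{L^u\to L^{u'}}\le\kappa^C\qquad\text{whenever }\ \frac1u-\frac1{u'}=\frac1g . \tag{12}$$

Given batches $1,\dots,l$, a fixed edge from batch $l$ to batch $l+1$ is heavy with probability at most $N^{-m/(2\alpha)}\le N^{-1-1/g}$. The expected number of paths of $2g$ heavy edges through consecutive batches is therefore at most
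$$h\,N^{2g+1}N^{-2g(1+1/g)}=h/N .$$
Outside an event of this probability, every product of $2g$ consecutive matrices $P_l^{\rm hv}$ is zero.

*Step 4: mixing.* Expand $P_1\cdots P_{h-1}$ into $2^{h-1}$ products of light and heavy parts. Divide the $h-1=2g^2$ positions into $g$ consecutive blocks of length $2g$. A nonzero product has a light factor in every block. Select one in each.

By (12), the $g$ selected factors carry $L^1$ to $L^\infty$, each lowering $1/u$ by $1/g$. Every other factor has norm at most $\kappa^C$ on every $L^u$, by regularity and Fact 5 with $\alpha=1$. Hence $\|P_1\cdots P_{h-1}\|_{L^1\to L^\infty}\le\kappa^C$. Under the uniform probability measure, this norm equals $N|P_1\cdots P_{h-1}|_\infty$. This proves (11), and (9) follows from (10). ∎

### C. Proof of Lemma 3

Write $\Xi=N^{-1}\sum_i(a_ib_i^T-\mathbb Ea_ib_i^T)$ and $\varepsilon_i=b_i^Tw$. Then $M\Xi w$ is the centered average of the vectors $Ma_i\varepsilon_i$.

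Let $f$ be the centered average of $Ma_i\psi_R(\varepsilon_i)$. The remainder satisfies
$$\mathbb E\|M\Xi w-f\|^2\le\frac{\kappa^2d}{N}\,\mathbb E\,\varepsilon_1^2\,1\{|\varepsilon_1|>R\}\le C\kappa^3R^{2-m}.$$

Each coordinate of $Ma_i\psi_R(\varepsilon_i)$ has $L_m$ norm at most $\mathcal BR$. The Marcinkiewicz–Zygmund inequality gives $\|f_j\|_{L_m}\le CR/\sqrt N$. Put $\tau=R^{(2m-2)/(m-2)}/\sqrt N$ and $f_j'=f_j1\{|f_j|\le\tau\}$. Then
$$\mathbb E\|f-f'\|^2\le\tau^{2-m}\sum_j\mathbb E|f_j|^m\le C(d/N)R^{2-m}.$$
The lemma follows with $f''=M\Xi w-f'$. ∎

## References

[1] N. Laha and R. Mukherjee, "On support recovery with sparse CCA: Information theoretic and computational limits," arXiv:2108.06463.

[2] D. Witten, R. Tibshirani and T. Hastie, "A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis," *Biostatistics*, 2009.

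[3] C. Gao, Z. Ma and H. H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Ann. Statist.*, 2017.

[4] R. Krauthgamer, B. Nadler and D. Vilenchik, "Do semidefinite relaxations solve sparse PCA up to the information limit?" *Ann. Statist.*, 2015.

[5] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, 2016.

[6] T. d'Orsi, P. K. Kothari, G. Novikov and D. Steurer, "Sparse PCA: Algorithms, adversarial perturbations and certificates," *FOCS*, 2020.

[7] G. Novikov, "Sparse PCA beyond covariance thresholding," arXiv:2302.10158.

[8] S. Kumar, P. Sarkar, K. Tian and P. Zhang, "Combinatorial sparse PCA beyond the spiked identity model," arXiv:2603.02607.

[9] M. Xu, J. Wang and Y. C. Eldar, "Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals," arXiv:2604.16435.

[10] Z. Yang, K. Balasubramanian and H. Liu, "On Stein's identity and near-optimal estimation in high-dimensional index models," arXiv:1709.08795.

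[11] I. Diakonikolas, D. M. Kane, J. C. H. Lee and A. Pensia, "Outlier-robust sparse mean estimation for heavy-tailed distributions," arXiv:2211.16333.

[12] G. Iakovidis and A. Pensia, "Fast algorithms for sparse PCA and robust sparse estimation," arXiv:2609.09701.

[13] F. Han and H. Liu, "Scale-invariant sparse PCA on high-dimensional meta-elliptical data," *J. Amer. Statist. Assoc.*, 2014.

[14] M. Avella-Medina, H. Battey, J. Fan and Q. Li, "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, 2018.

[15] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018.

[16] J. Ding, S. B. Hopkins and D. Steurer, "Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks," *NeurIPS*, 2020.

[17] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, 2017.

[18] S. Shalev-Shwartz, N. Srebro and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

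[19] D. Kunisky, A. S. Wein and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] C. D. Sogge, *Fourier Integrals in Classical Analysis*. Cambridge University Press, 1993.

[22] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, 2016.
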